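\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\mb}[1]{{\boldsymbol{#1}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\info}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Universal Masks for Compressive Deconvolution:\\
Matching Bounds for Uniformly Subsampled Circular Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the imaging system of Bahmani and Romberg, an image with $L$ pixels is multiplied by $K$ masks, blurred, and read by $N$ sensors. Their guarantees concern one blur, fixed before the masks are drawn. We determine, up to constant factors, how many masks are needed when one set of masks must serve every blur. The blur is a circular convolution and the sensors form a uniform lattice. The kernel is any real, possibly signed, kernel whose blurring and subsampling matrix has unit columns and squared norm at most $R$, where $\max\{2,L/N\}\le R\le L$.

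For a bounded condition number, the answer is $R+(L/N+\log R)\log(eN)$. The lower bound holds for all real masks, however they are designed, and random sign masks attain it for all kernels at once. When $R=L/N$ and $N$ is at least a fixed power of $L$, this is the order $(L/N)\log L$ of Bahmani and Romberg, so no choice of universal masks removes their logarithm. When $R\gg L/N$, it is smaller than their bound $R\log L$ for a single kernel.

We also obtain matching bounds for the restricted isometry property of every order $S\ge2$, with any fixed constant below $1/2$. For $S\le L/N$ the answer is $S\log(eL/S)$, the same as with one sensor.
\end{abstract}

\section{Introduction}\label{sec:Intro}

This paper asks how many masks an imaging system needs if they must be chosen before its blur is known. The system is the one analyzed by Bahmani and Romberg \cite{BR}. An image with $L$ pixels is multiplied by a mask, blurred, and read by $N$ sensors, and the exposure is repeated with $K$ masks. Suppose that the matrix $\mb G$ describing the blur and the sensors has unit columns. It is shown in \cite{BR} that on the order of $\|\mb G\|^2\log L$ random sign masks make least squares well conditioned, and that on the order of $S\log L$ give the Restricted Isometry Property (RIP) of order $S$. In the ideal case the first bound is $(L/N)\log L$, a logarithm more than counting unknowns suggests. The second does not improve with $N$. The sharpness of both was left open.

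These guarantees fix $\mb G$ first and draw the masks afterwards. Masks, however, may be fabricated or stored once, while the blur changes with focus, wavelength, and medium, and may be calibrated only after the exposures. We call a set of masks \emph{universal} for a class of kernels if it works for every kernel in the class.

Theorems~\ref{thm:LS} and~\ref{thm:RIP} give the order of the least number of universal masks. We assume circular convolution and uniformly spaced sensors, as in the one-dimensional experiments of \cite{BR}. The class consists of all real kernels, of either sign, for which $\mb G$ has unit columns and $\|\mb G\|^2\le R$, where $\max\{2,L/N\}\le R\le L$.

\subsection{Contributions}
\paragraph*{Conditioning of least squares}
The threshold is
\[
W=R+\Big(\frac LN+\log R\Big)\log(eN).
\]
For any $K$ real masks, some kernel in the class produces a condition number of order at least $(W/K)^{1/5}$. Conversely, on the order of $W$ random sign masks make the system nearly isometric for all kernels in the class simultaneously. For $R=L/N$ the total number of measurements must therefore be of order $L\log(eN)$, although $O(L)$ suffice for masks tailored to one kernel. Without subsampling the threshold is $R+\log R\log L$, compared with $R\log L$ in \cite{BR}.

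\paragraph*{Sparse deconvolution}
For images that are sparse in the pixel basis, we find the threshold for the RIP of every order $S\ge2$ with any fixed constant below $1/2$. It is $S\log(eL/S)$ for $S\le L/N$ and levels off at $W$ once $S\ge R$. We also treat one-dimensional kernels that cover only $D$ sensors, with $4D$ dividing $N$. For them the same formula holds with $\log(eD)$ in place of $\log(eN)$.

\subsection{Background and related work}
For a single known $\mb G$, the bounds of \cite{BR} are no longer the best available. The inequalities of \cite{BBvH,BvH} can be used to exchange the factor $\log L$ for an additive power of $\log L$. If the masks may depend on $\mb G$, the solution of the Kadison--Singer problem \cite{MSS,BCMS} removes the logarithm entirely; see Remark~\ref{rem:KS}. Neither approach is uniform over kernels. The measurement matrix is a Khatri--Rao product, and such products inherit the RIP from their factors \cite{KM}. This gives a uniform guarantee with $S\log(eL/S)$ masks, which we use for small $S$. For generic images it calls for on the order of $L$ masks.

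Unknown kernels also arise in blind deconvolution. In \cite{BRlift}, a fixed bandpass kernel and a fixed image are recovered from a number of masks equal to the coherence of the kernel times several logarithms. Ahmed \cite{Ahmed} treats modulated inputs under coherence assumptions on both the kernel and the signal, with a fourth power of a logarithm. The uniform estimates closest to ours concern masked orthogonal transforms without subsampling. Cherapanamjeri and Nelson \cite{CN} approximate Lipschitz averages of a masked Hadamard transform, for all inputs and with fixed accuracy, using $O(\log^5L)$ Gaussian masks. Cai, Jin, Wu, and Xia \cite{CJWX} bound the energy that coded diffraction patterns can place on any small set of measurements. We know of no earlier work that determines the number of universal masks.

Our proofs build on several known ideas. The lower bounds use Sudakov's inequality and Szemer\'edi's cube lemma \cite{Sz}. That arithmetic patterns obstruct universality is known from sampling theory \cite{OU}. The upper bound uses a change of density in the manner of Lewis \cite{Lewis}, and it bounds selection bias by information, as in \cite{RZ}. It exposes the masks one level set at a time, as in \cite{CN}. It also applies Maurey's sampling method at many scales, as in the work on Fourier matrices \cite{RV,HR}, where an entropy argument was recently used to sharpen the logarithms \cite{BIK}. Our main technical step is Lemma~\ref{lem:entropy}. It shows that the information costs of the scales telescope, and that $L/N$ and $\log R$ enter through their sum.

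\subsection{Organization of the paper}
Section~\ref{sec:Setup} defines the model, Section~\ref{sec:Main} states the results, and Section~\ref{sec:Conclusion} discusses their limits. The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. Appendix~\ref{app:short} treats short kernels.

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\mb D_{\mb x}$ for the diagonal matrix with diagonal $\mb x$, and $\mb A_T$ for the columns of $\mb A$ indexed by $T$. The standard basis vectors are $\mb e_j$, and $\mb 1_B$ is the indicator of $B$. The set of unit vectors in $\mathbb R^L$ with at most $S$ nonzero entries is $\mc D_{S,L}$. Entropy and mutual information are denoted by $\ent$ and $\info$, and logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$, and $\asymp$ hide such constants.

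\section{Problem Setup}\label{sec:Setup}

The pixels form a finite abelian group of order $L$, for example a periodic grid in one or two dimensions. The sensors occupy a subgroup $\mc N$ of order $N$, and we put $m:=L/N$. A real kernel $p$ defines the $N\times L$ matrix $G(n,l)=p(n-l)$, $n\in\mc N$, whose columns we denote by $\mb g_l$. The masks $\mb\phi_1,\dots,\mb\phi_K\in\mathbb R^L$ give the measurement matrix
\[
\mb H=\begin{bmatrix}\mb G\mb D_{\mb\phi_1}\\ \vdots\\ \mb G\mb D_{\mb\phi_K}\end{bmatrix}.
\]
Let $\mb\Phi$ be the $K\times L$ matrix whose rows are the masks, and let $\mb\varphi_l$ be its $l$-th column. The $l$-th column of $\mb H$ is then $\mb\varphi_l\otimes\mb g_l$. By \emph{random sign masks} we mean that the entries of $\mb\Phi$ are independent and uniform on $\{\pm1\}$.

Choose representatives $t_1,\dots,t_m$ of the cosets of $\mc N$, and write the pixel $t_i+j$, $j\in\mc N$, as $(i,j)$. A kernel is equivalent to $m$ arbitrary real functions $\mb p_i(n)=p(n-t_i)$ on $\mc N$, and $\mb g_{i,j}=\mb p_i(\cdot-j)$. For a character $\chi$ of $\mc N$, let $\hat f(\chi)=\sum_nf(n)\overline{\chi(n)}$. The average over the $N$ characters is written $\avg_\chi$, so that $\|\mb f\|^2=\avg_\chi|\hat f(\chi)|^2$. For real $\mb y$ we have
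\begin{equation}\label{eq:fourier}
\hat g_{i,j}(\chi)=\hat p_i(\chi)\overline{\chi(j)},\qquad
\ip{\mb y}{\mb g_{i,j}}=\avg_\chi\hat y(\chi)\overline{\hat p_i(\chi)}\chi(j),\qquad
\|\mb G\|^2=\max_\chi\sum_{i=1}^m|\hat p_i(\chi)|^2 .
\end{equation}

Our class of kernels is
\[
\mc P(R):=\big\{p:\ \|\mb p_i\|=1\text{ for all }i,\ \ \|\mb G\|^2\le R\big\}.
\]
Unit columns force $m\le\|\mb G\|^2\le L$. We assume throughout that
\[
\max\{2,m\}\le R\le L .
\]
Some restriction like $R\ge2$ is needed, because $\mb G$ is orthogonal when $R=1$ and one mask then suffices.

The masks may depend on the lattice and on $R$, but not on $p$. The kernel is known at reconstruction time. As in \cite{BR}, there are two problems.
\begin{enumerate}
\item \emph{Generic images.} The image is estimated by least squares, and we ask for a bound on $\cond(\mb H^\T\mb H)$.
\item \emph{Sparse images.} The image $\mb x^\star$ is estimated by minimizing $\|\mb x\|_1$ subject to $\mb H\mb x=\mb H\mb x^\star$, and we ask for the RIP. A matrix $\mb A$ has the $(S,\delta)$-RIP if $\big|\|\mb A\mb x\|^2-1\big|\le\delta$ for all $\mb x\in\mc D_{S,L}$.
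\end{enumerate}

\section{Main Results}\label{sec:Main}

With $\bar S:=\min\{S,R\}$, define
\begin{align*}
W&:=R+(m+\log R)\log(eN),\\
W_S&:=\bar S\log\frac{eR}{\bar S}+\min\{S,\,m+\log R\}\log(eN).
\end{align*}
Since $m+\log R\le2R$, we have $W/2\le W_S\le W$ whenever $S\ge R$.

\subsection{Deconvolution by Least Squares}

\begin{theorem}[Universal masks for least squares]\label{thm:LS}
In the model of Section~\ref{sec:Setup}, the following hold.
\begin{enumerate}
\item[(a)] For any $K$ real masks, there is a kernel in $\mc P(R)$ for which
\[
\cond(\mb H^\T\mb H)\ge c\,(W/K)^{1/5}.
\]
\item[(b)] Let $0<\delta<1$, and take $K\ge C\delta^{-2}W$ random sign masks. With probability at least $1-2e^{-c\delta^2K}$,
\[
(1-\delta)K\mb I\preccurlyeq\mb H^\T\mb H\preccurlyeq(1+\delta)K\mb I
\qquad\text{for all }p\in\mc P(R).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) also covers unequal columns. Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme column norms of $\mb G$, and suppose that $\|\mb G\|^2/\theta_{\min}^2\le R$. Normalizing each $\mb p_i$ gives a kernel in $\mc P(R)$ and only rescales the columns of $\mb H$. Hence, on the event in (b), all such kernels satisfy
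\[
\cond(\mb H^\T\mb H)\le\frac{1+\delta}{1-\delta}\cdot\frac{\theta_{\max}^2}{\theta_{\min}^2}.
\]
This is the conclusion that \cite[Theorem 1]{BR} reaches for one matrix $\mb G$ with on the order of $\delta^{-2}R\log L$ masks. We always have $W\lesssim R\log L$, and $W=o(R\log L)$ if $R/m\to\infty$ or $\log(eN)=o(\log L)$.
\end{remark}

\begin{remark}\label{rem:KS}
The logarithms in $W$ are the cost of not knowing the kernel. By \cite{BCMS}, which builds on \cite{MSS}, the unit columns of a matrix with $\|\mb G\|^2\le R$ can be split into $O(R/\delta^4)$ classes whose Gram matrices have spectrum in $[1-\delta,1+\delta]$. Assign a different column of a Hadamard matrix to each class, and use it as $\mb\varphi_l$ for the pixels of that class. Then $\mb H^\T\mb H$ is block diagonal, so for fixed $\delta$ a known kernel needs only $O(R)$ sign masks. At $R=m$, universality thus costs a factor of order $\log(eN)$.
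\end{remark}

\subsection{Sparse Deconvolution by $\ell_1$-Minimization}

\begin{theorem}[Universal masks for the RIP]\label{thm:RIP}
In the model of Section~\ref{sec:Setup}, let $2\le S\le L$.
\begin{enumerate}
\item[(a)] Let $0<\delta<1-1/\lfloor R\rfloor$, a range that contains $(0,1/2)$. Suppose that $K$ real masks are such that, for every $p\in\mc P(R)$, some scalar multiple of $\mb H$ has the $(S,\delta)$-RIP. Then
\[
K\ge c\,(1-\delta)\big(1-\delta-1/\lfloor R\rfloor\big)\,W_S .
\]
\item[(b)] Let $0<\delta<1$, and take $K\ge C\delta^{-2}W_S$ random sign masks. With probability at least $1-2e^{-c\delta^2K}$, the matrix $\mb H/\sqrt K$ has the $(S,\delta)$-RIP for all $p\in\mc P(R)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $1\le S\le L/2$, and take $K\ge CW_S$ random sign masks. With probability at least $1-2e^{-cK}$, $\ell_1$-minimization recovers every $S$-sparse image under every kernel in $\mc P(R)$.
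\end{corollary}
\begin{proof}
The $(2S,\delta)$-RIP with $\delta<\sqrt2-1$ implies exact recovery \cite{Candes}. Apply Theorem~\ref{thm:RIP}(b) with $\delta=1/3$, noting that $W_{2S}\le2W_S$.
\end{proof}

\begin{remark}
For $S\le m$ we have $W_S\asymp S\log(eL/S)$, because $m\le R\le mN$. In this range $N$ sensors need as many universal masks as one sensor does. The absence of $N$ from the RIP bound of \cite{BR} is therefore unavoidable for universal masks until the sparsity exceeds the number of pixels per sensor.
\end{remark}

Some kernels in our lower bounds are spread over the whole image. For localized kernels the same formula holds, with the width of the kernel in place of the size of the array.

\begin{corollary}[Short kernels]\label{cor:short}
Let the pixel group be $\mathbb Z_L$, let $D$ be a positive integer with $4D$ dividing $N$, and let $\max\{2,m\}\le R\le mD$. Let $\mc P_D(R)$ consist of the kernels in $\mc P(R)$ supported on $\{0,\dots,mD-1\}$. Let $W_S^{(D)}$ be $W_S$ with $\log(eN)$ replaced by $\log(eD)$. For $2\le S\le L$ and $0<\delta<1/2$, consider the least number of real masks such that, for every $p\in\mc P_D(R)$, some multiple of $\mb H$ has the $(S,\delta)$-RIP. This number lies between $c(1-2\delta)W_S^{(D)}$ and $C\delta^{-2}W_S^{(D)}$.
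\end{corollary}

\section{Conclusion}\label{sec:Conclusion}

For uniformly subsampled circular convolutions in $\mc P(R)$, we found the order of the least number of masks that give a bounded condition number, or the RIP with a fixed constant below $1/2$, under every kernel. Random sign masks attain this order, so designing universal masks can save at most a constant factor.

The lower bounds concern the two-sided criteria used in \cite{BR}. They do not exclude that fewer masks could control the smallest singular value alone, or allow $\ell_1$ recovery without the RIP. They use signed kernels, and we have not determined the threshold for nonnegative ones. We also do not claim that the exponent $1/5$ or the dependence on $\delta$ is optimal.

\appendices

\section{Proof of Theorems \ref{thm:LS}(a) and \ref{thm:RIP}(a)}\label{app:lower}

We use Sudakov's inequality \cite[Theorem 7.4.1]{V}. It states that if the vectors $\mb\psi_l$, $l\in E$, are at mutual distance at least $r$ and $\mb\gamma$ is standard Gaussian, then $\E\max_{l\in E}\ip{\mb\gamma}{\mb\psi_l}\ge cr\sqrt{\log|E|}$. We also need to be able to prescribe one component of a kernel.

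\begin{lemma}\label{lem:complete}
Let $\mb f$ be a real unit vector on $\mc N$ with $|\hat f|^2\le R$. For any $i_0$, there is $p\in\mc P(R)$ with $\mb p_{i_0}=\mb f$. This applies in particular to $\mb f=\mb 1_B/\sqrt{|B|}$ when $1\le|B|\le R$.
\end{lemma}
\begin{proof}
For $i\ne i_0$, put $\hat p_i=\big((R-|\hat f|^2)/(R-1)\big)^{1/2}$. This function is real, is invariant under $\chi\mapsto\bar\chi$, and has mean square one. Hence $\mb p_i$ is a real unit vector. Finally,
\[
\sum_i|\hat p_i|^2=|\hat f|^2+\frac{m-1}{R-1}\big(R-|\hat f|^2\big)\le R.\qedhere
\]
\end{proof}

If some $\mb\varphi_l$ vanishes, then $\mb H$ has a zero column and there is nothing to prove. Otherwise put $\mb\psi_l=\mb\varphi_l/\|\mb\varphi_l\|$, and let $\bar{\mb H}$ have the columns $\mb\psi_l\otimes\mb g_l$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:RIP}(a)]
Put $\kappa=(1+\delta)/(1-\delta)$ and $\varepsilon=1-\delta-1/\lfloor R\rfloor$. For every kernel in $\mc P(R)$, the hypothesis gives
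\begin{equation}\label{eq:hyp}
\|\bar{\mb H}_T\|^2\le\kappa\quad(|T|\le S),\qquad\qquad
|\ip{\mb\psi_l}{\mb\psi_{l'}}\ip{\mb g_l}{\mb g_{l'}}|\le\delta\quad(l\ne l').
\end{equation}
For the second inequality, let $\mb A$ be the Gram matrix of the two columns of $\mb H$. Its condition number is at most $\kappa$, so
$1-A_{12}^2/(A_{11}A_{22})\ge4\det\mb A/(\operatorname{tr}\mb A)^2\ge1-\delta^2$.

\emph{The vectors $\mb\psi_l$ are separated.}
Take distinct pixels $l=(i,j)$ and $l'=(i',j')$. If $i\ne i'$, choose $\mb p_i=\mb e_{-j}$, $\mb p_{i'}=\mb e_{-j'}$, and all other components equal to $\mb e_0$. Then $\|\mb G\|^2=m$ and $\mb g_l=\mb g_{l'}$. If $i=i'$, let $d=j'-j$ and apply Lemma~\ref{lem:complete} to $B=\{0,d,\dots,(\lfloor R\rfloor-1)d\}$. This set is either a subgroup or a progression with $\lfloor R\rfloor$ elements, so $\ip{\mb g_l}{\mb g_{l'}}\ge1-1/\lfloor R\rfloor$.

In both cases \eqref{eq:hyp} gives $|\ip{\mb\psi_l}{\mb\psi_{l'}}|\le1-\varepsilon$, and hence $\|\mb\psi_l-\mb\psi_{l'}\|^2\ge2\varepsilon$. By Sudakov's inequality and $\E\ip{\mb\gamma}{\mb\psi_l}^2=1$, every nonempty set $E$ of pixels satisfies
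\[
\E\max_{l\in E}\ip{\mb\gamma}{\mb\psi_l}^2\gtrsim\varepsilon\log(e|E|).
\]

\emph{A general bound.}
Call a set $T$ of pixels \emph{focusable} if there are $p\in\mc P(R)$ and a unit vector $\mb v$ with $\ip{\mb v}{\mb g_l}\ge1/2$ for all $l\in T$. If also $|T|\le S$, then for every $\mb u\in\mathbb R^K$,
\[
\sum_{l\in T}\ip{\mb u}{\mb\psi_l}^2\le4\|\bar{\mb H}_T^\T(\mb u\otimes\mb v)\|^2\le4\kappa\|\mb u\|^2 .
\]
Let $E_1,\dots,E_s$, with $s\le S$, be disjoint nonempty sets such that every choice of one pixel from each is focusable. Take $\mb u=\mb\gamma$, choose the maximizing pixel in each set, and take expectations. This gives
\begin{equation}\label{eq:transversal}
K\gtrsim\frac{\varepsilon}{\kappa}\sum_{t=1}^s\log(e|E_t|).
\end{equation}
We apply \eqref{eq:transversal} to three families.

\emph{1) One pixel from each coset.}
Pixels $(i,j_i)$ in distinct cosets are focusable, with $\mb p_i=\mb e_{-j_i}$, the remaining components equal to $\mb e_0$, and $\mb v=\mb e_0$. Taking the $E_t$ to be cosets, the sum in \eqref{eq:transversal} equals $\min\{S,m\}\log(eN)$.

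\emph{2) A few pixels from one coset.}
Any pixels $(1,j_1),\dots,(1,j_s)$ with $s\le\log_2R$ are focusable. Indeed, let $B=\{0,j_1\}+\dots+\{0,j_s\}$, and use Lemma~\ref{lem:complete} with $\mb p_1=\mb v=\mb 1_B/\sqrt{|B|}$. For each $t$ we can write $B=B'\cup(B'+j_t)$, and so $|B\cap(B+j_t)|\ge|B'|\ge|B|/2$. Take $s=\min\{S,\lfloor\log_2R\rfloor,\lfloor\sqrt N\rfloor\}$ disjoint subsets of the first coset, each of size $\lfloor\sqrt N\rfloor$. The sum in \eqref{eq:transversal} is then at least $cs\log(eN)$.

Since $\log R\le\log m+\log N$, we have $\min\{S,m+\log R\}\lesssim\min\{S,m\}+s$. The first two families therefore give the second term of $W_S$.

\emph{3) One large cluster.}
Let $r=R/m\in[1,N]$, and let $\mc N_0$ be maximal among the subgroups of $\mc N$ of order at most $r$. Put $n=\lfloor r/|\mc N_0|\rfloor$ and pick $d\in\mc N\setminus\mc N_0$. (If $\mc N_0=\mc N$, then $n=1$ and $d$ is not needed.) Define
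\[
B=\mc N_0+\{0,d,\dots,(n-1)d\},\qquad B'=\mc N_0+\{0,d,\dots,\lfloor n/2\rfloor d\}.
\]
By maximality, the $n$ cosets forming $B$ are distinct. Thus $r/2\le|B|\le r$ and $|B'|\ge|B|/2$, and $|B\cap(B+j)|\ge|B|/2$ for all $j\in B'$. Let $\mb v$ and every $\mb p_i$ equal $\mb 1_B/\sqrt{|B|}$. Then $\|\mb G\|^2=m|B|\le R$, so the set $\{(i,j):1\le i\le m,\ j\in B'\}$ is focusable. Its size $M$ lies in $[R/4,R]$. Split it into $s=\min\{S,M\}$ parts of size at least $\lfloor M/s\rfloor$. The sum in \eqref{eq:transversal} is then at least $c\bar S\log(eR/\bar S)$, which gives the first term of $W_S$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:LS}(a)]
Suppose that $\cond(\mb H^\T\mb H)\le\kappa$ for all $p\in\mc P(R)$, where $\kappa\ge2$. It suffices to show that $W\lesssim\kappa^5K$. If $\lfloor R\rfloor\ge\kappa+1$, then Theorem~\ref{thm:RIP}(a) with $S=L$ and $\delta=(\kappa-1)/(\kappa+1)$ gives $W\lesssim\kappa^2K$. Otherwise $m\le R\le2\kappa$, so $W\lesssim\kappa\log(eN)$. It remains to prove that
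\begin{equation}\label{eq:cube}
\log N\lesssim\kappa^4K .
\end{equation}
Note that $\|\bar{\mb H}\mb x\|\ge\kappa^{-1/2}\|\mb x\|$ for every kernel in the class and every $\mb x\in\mathbb C^L$.

Let $b=2\sqrt2/\pi<1$, and let $n$ be the least integer with $\beta:=b^n<1/(6\sqrt\kappa)$. As $b^{-8}>2$, we have $n2^n\lesssim b^{-8n}\lesssim\kappa^4$. The unit sphere of $\mathbb R^K$ has a $\beta$-net with at most $(3/\beta)^K$ points. Hence there are a unit vector $\mb\psi$ and a set $E\subseteq\mc N$ of density $\alpha\ge(\beta/3)^K$ such that $\|\mb\psi_{1,j}-\mb\psi\|\le\beta$ for all $j\in E$. We will show that
\[
N(\alpha/2)^{2^n}<3^n .
\]
Taking logarithms then gives $\log N\lesssim n2^nK$, and \eqref{eq:cube} follows.

Suppose instead that $N(\alpha/2)^{2^n}\ge3^n$. We follow the proof of the cube lemma \cite{Sz}. Start from $E_0=E$, and suppose that $t<n$ and $|E_t|\ge2N(\alpha/2)^{2^t}$. Then $|E_t|\ge2\cdot3^t$. In the identity $\sum_d|E_t\cap(E_t-d)|=|E_t|^2$, the at most $3^t$ combinations of $d_1,\dots,d_t$ with coefficients in $\{0,\pm1\}$ contribute at most half. So some other element $d_{t+1}$ gives a set $E_{t+1}=E_t\cap(E_t-d_{t+1})$ with
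\[
|E_{t+1}|\ge|E_t|^2/(2N)\ge2N(\alpha/2)^{2^{t+1}}.
\]
For $j_0\in E_n$, the $2^n$ points $j_0+\sum_t\epsilon_td_t$, $\epsilon_t\in\{0,1\}$, are distinct and lie in $E$.

For complex numbers $\omega_t$ of modulus one, the convolution
\[
\mb x=\mb e_{j_0}*\frac{\mb e_0+\omega_1\mb e_{d_1}}{\sqrt2}*\dots*\frac{\mb e_0+\omega_n\mb e_{d_n}}{\sqrt2}
\]
is therefore a unit vector supported on $E$. If the $\omega_t$ are independent and uniform, then $\E|\hat x(\chi)|=b^n$ for each $\chi$. Fix them so that $\avg_\chi|\hat x(\chi)|\le\beta$. The set $\Omega=\{\chi:|\hat x(\chi)|+|\hat x(\bar\chi)|\le4\beta\}$ is closed under conjugation, and by Markov's inequality $|\Omega|\ge N/2$. Thus $\hat f=\sqrt{N/|\Omega|}\,\mb 1_\Omega$ defines a real unit vector with $|\hat f|^2\le2$ and $\|\mb f*\mb x\|\le4\beta$.

Use Lemma~\ref{lem:complete} with $\mb p_1=\mb f$, and place $\mb x$ on the first coset. Then
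\[
\|\bar{\mb H}\mb x\|\le\|\mb\psi\otimes(\mb f*\mb x)\|+\Big\|\sum_jx_j(\mb\psi_{1,j}-\mb\psi)\otimes\mb g_{1,j}\Big\|\le4\beta+\sqrt2\beta<\kappa^{-1/2},
\]
which is a contradiction.
\end{IEEEproof}

\section{Proof of Theorems \ref{thm:LS}(b) and \ref{thm:RIP}(b)}\label{app:upper}

In this appendix the masks are random signs. Define
\[
\Delta:=\max_{p\in\mc P(R)}\ \max_{\mb x\in\mc D_{S,L}}\big|\|\mb H\mb x\|^2-K\big|,
\qquad
V:=\bar S\log\frac{eR}{\bar S}+(m+\log R)\log(eN).
\]

\begin{proposition}\label{prop:mean}
$\E\Delta\lesssim\sqrt{KV}+V$.
\end{proposition}

To prove this, we round the worst image and show that its levels have small weighted entropy. Revealing the levels one at a time then biases the masks only slightly. After the bias is subtracted, what remains is a martingale that can be controlled for all kernels at once.

\subsection{Weights and rounding}
For each of the finitely many values of $\mb\Phi$, fix a maximizing pair $(p,\mb x)$, and let $T$ be the support of $\mb x$. Also fix a maximizer $\mb Q$ of
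\[
\sum_{l\in T}x_l^2\log(\mb g_l^\T\mb Q\mb g_l)
\]
over positive semidefinite matrices of trace one. For every pixel, put $u_l=(\mb g_l^\T\mb Q\mb g_l)^{1/2}$. The objective is finite at $\mb I/N$, so $u_l>0$ on $T$. For a unit vector $\mb y$, the derivative of the objective in the direction $\mb y\mb y^\T-\mb Q$ is nonpositive, which means that $\sum_{l\in T}x_l^2\ip{\mb y}{\mb g_l}^2/u_l^2\le1$. Taking quotients entrywise on $T$, and as zero elsewhere, we obtain
\begin{equation}\label{eq:weights}
u_l\le1,\qquad\sum_lu_l^2=\operatorname{tr}(\mb Q\mb G\mb G^\T)\le R,\qquad\|\mb G\mb D_{\mb x/\mb u}\|\le1 .
\end{equation}

Split $T$ into the levels $T_a=\{l\in T:2^{-a-1}<u_l\le2^{-a}\}$, $a\ge0$. Only finitely many levels ever occur. \emph{Rounding} a real number will mean replacing it at random by its floor or its ceiling so as to preserve its mean. All roundings are independent. For $l\in T_a$, round $2^a\sqrt{\bar S}\,x_l$ to an integer $\nu_l$, and set $\tilde x_l=2^{-a}\nu_l/\sqrt{\bar S}$. Set $\tilde x_l=0$ off $T$.

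On $T_a$ we have $|\tilde x_l-x_l|\le2^{-a}/\sqrt{\bar S}\le2u_l/\sqrt{\bar S}$. Moreover $\|\mb G_T\|^2\le\bar S$. Together with \eqref{eq:weights}, these facts give
\begin{equation}\label{eq:rounded}
\sum_a4^{-a}|T_a|\le4\bar S,\qquad
\|\tilde{\mb x}\|\le3,\qquad
\sum_a4^{-a}\sum_{l\in T_a}\nu_l^2\le9\bar S,\qquad
\|\mb G\mb D_{\tilde{\mb x}/\mb u}\|\le3 .
\end{equation}
The matrix $\mb H^\T\mb H-K\mb I$ has zero diagonal, so rounding preserves the conditional mean of its quadratic form. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\Delta\le\E\big|\|\mb H\tilde{\mb x}\|^2-K\|\tilde{\mb x}\|^2\big| .
\end{equation}

\subsection{The entropy of the levels}
Let $X_a\in\mathbb Z^L$ equal $\nu_l$ on $T_a$ and zero elsewhere, and write $X_{<a}=(X_0,\dots,X_{a-1})$.

\begin{lemma}\label{lem:entropy}
$\sum_{a\ge0}4^{-a}\ent(X_a\mid X_{<a})\lesssim V$.
\end{lemma}

\begin{proof}
We construct auxiliary samples that carry little information but locate the levels.

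\emph{Step 1: probes and sketches.}
Fix a spectral decomposition $\mb Q=\sum_s\lambda_s\mb v_s\mb v_s^\T$. A \emph{probe} is a vector $\mb y=\sum_s\pm\sqrt{\lambda_s}\,\mb v_s$ with fresh independent uniform signs. It has unit norm. Given $(\mb\Phi,\tilde{\mb x})$, the variable $\ip{\mb y}{\mb g_l}$ has second moment $u_l^2$ and fourth moment at most $3u_l^4$. Draw $J=\lceil C_0\log(eN)\rceil$ probes, where $C_0$ is a large absolute constant, and put $\Theta=(\mb\Phi,\tilde{\mb x},\mb y_1,\dots,\mb y_J)$.

A \emph{sketch} of a probe $\mb y$ is a random tuple $(\chi,z_1,\dots,z_m)$, drawn as follows. Let
\[
q(\chi)=\min\{|\hat y(\chi)|^2,R\}+q_0,
\]
where $q_0\in[0,1]$ is chosen so that $\avg_\chi q=1$. Draw $\chi$ with probability $q(\chi)/N$. Obtain $z_i$ by rounding the real and imaginary parts of $\hat y(\chi)\overline{\hat p_i(\chi)}/q(\chi)$.

Where $q$ vanishes, so does $\hat y$. Elsewhere $|\hat y|^2|\hat p_i|^2/q\le|\hat p_i|^2+|\hat y|^2$, because $|\hat p_i|^2\le R$. Rounding adds at most $1/2$ to the second moment. By \eqref{eq:fourier}, therefore,
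\begin{equation}\label{eq:sketch}
\E[z_i\chi(j)\mid\Theta]=\ip{\mb y}{\mb g_{i,j}},\qquad\E[|z_i|^2\mid\Theta]\le3 .
\end{equation}
Since $q\le R+1$, we have $\info(\Theta;\chi)\le\log(R+1)$. Comparison with the law proportional to $e^{-|z|^2}$ on the Gaussian integers gives $\ent(z_i)\lesssim1$. Thus the mutual information between $\Theta$ and one sketch is $O(m+\log R)$.

Let $\sigma^n$ consist of $n$ sketches of each of the $J$ probes, all conditionally independent given $\Theta$. Put $n_a=2^{16}4^a$. We will bound the two terms in
\begin{equation}\label{eq:split}
\ent(X_a\mid X_{<a})\le\info(X_a;\sigma^{n_a}\mid X_{<a})+\ent(X_a\mid\sigma^{n_a}).
\end{equation}

\emph{Step 2: the first term telescopes.}
Let $f_a(n)=\info(\Theta;\sigma^n\mid X_{<a})$. Every $X_a$ is a function of $\Theta$, so the chain rule gives
\[
\info(X_a;\sigma^n\mid X_{<a})=f_a(n)-f_{a+1}(n).
\]
In $f_a(n)=\ent(\sigma^n\mid X_{<a})-\ent(\sigma^n\mid\Theta)$, the first entropy is subadditive over groups of sketches and the second is additive. Hence $f_a(4n)\le4f_a(n)$ and $f_0(n)\lesssim nJ(m+\log R)$. It follows that
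\begin{align}
\sum_a4^{-a}\info(X_a;\sigma^{n_a}\mid X_{<a})
&\le\sum_a\big(4^{-a}f_a(n_a)-4^{-a-1}f_{a+1}(n_{a+1})\big)\notag\\
&\le f_0(n_0)\lesssim(m+\log R)\log(eN).\label{eq:telescope}
\end{align}

\emph{Step 3: the sketches locate the levels.}
Fix $a$ and a pixel $l=(i,j)$. All probabilities in this step are conditional on $(\mb\Phi,\tilde{\mb x})$. For a probe $\mb y$, let $\mu$ be the mean of $z_i\chi(j)$ over its $n_a$ sketches. Say that the probe \emph{votes} for $l$ if $|\mu|\ge2^{-a-3}$. By \eqref{eq:sketch} and Chebyshev's inequality,
\[
\PP\big(|\mu-\ip{\mb y}{\mb g_l}|\ge2^{-a-4}\big)\le1/64 .
\]
If $u_l>2^{-a-1}$, the Paley--Zygmund inequality gives $\PP(|\ip{\mb y}{\mb g_l}|\ge u_l/2)\ge3/16$, so a vote has probability at least $11/64$. If $u_l\le2^{-a-7}$, then $\PP(|\ip{\mb y}{\mb g_l}|\ge2^{-a-4})\le1/64$, so a vote has probability at most $2/64$.

Let $F_a$ be the set of pixels with at least $J/10$ votes. It is a function of $\sigma^{n_a}$ alone. The $J$ votes for a pixel are independent. For $C_0$ large, Hoeffding's inequality therefore gives
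\[
\PP(l\notin F_a)\le1/N\ \text{ if }l\in T_a,\qquad
\PP(l\in F_a)\le1/N\ \text{ if }u_l\le2^{-a-7}.
\]
The second bound and \eqref{eq:weights} imply
\begin{equation}\label{eq:flagged}
\sum_a4^{-a}\E|F_a|\lesssim\E\sum_lu_l^2+\frac LN\le2R .
\end{equation}

\emph{Step 4: the second term.}
Let $\tau=\bar S/(2R)\le1/2$. Put $\tau_l=\tau$ for $l\in F_a$ and $\tau_l=\tau/N$ otherwise. Consider the product law on $\mathbb Z^L$ in which coordinate $l$ is zero with probability $1-\tau_l$ and equals $\nu\ne0$ with probability $\tau_l2^{-|\nu|-1}$. This law depends only on $\sigma^{n_a}$, so its cross entropy bounds $\ent(X_a\mid\sigma^{n_a})$. Using $-\log(1-\tau_l)\le2\tau_l$, we get
\[
\ent(X_a\mid\sigma^{n_a})\le
\E\sum_{l\in T_a}\Big(\log\frac1\tau+1_{\{l\notin F_a\}}\log N+1+\nu_l^2\Big)+2\tau\big(\E|F_a|+m\big).
\]
By Step 3, the indicator term has conditional mean at most one. Multiply by $4^{-a}$ and sum, using \eqref{eq:rounded} and \eqref{eq:flagged}. The result is $O(\bar S\log(eR/\bar S))$. Together with \eqref{eq:split} and \eqref{eq:telescope}, this proves the lemma.
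\end{proof}

\subsection{Exposing the masks}
The probes and sketches play no further role. Define
\[
w_i=1+\Big\lfloor m\sum_j\tilde x_{i,j}^2\Big\rfloor,\qquad i=1,\dots,m.
\]
These are positive integers with sum at most $10m$, so $\ent(\mb w)\le10m\log2$.

Reveal $\mb w$ first. Then, for $a=0,1,\dots$, reveal $X_a$ followed by the mask entries on its support. The entries are revealed one at a time: the pixels are taken in a fixed order, and for each pixel $l$ we reveal $\phi_1(l),\dots,\phi_K(l)$. In this way $\tilde x_l$ is known before any sign at $l$ is revealed.

Let $\eta_{kl}$ be the conditional mean of $\phi_k(l)$ just before it is revealed, and let $\xi_{kl}=\phi_k(l)-\eta_{kl}$. Thus $\mb\varphi_l=\mb\eta_l+\mb\xi_l$ on the support of $\tilde{\mb x}$. Elsewhere put $\mb\eta_l=\mb\xi_l=\mb 0$.

\begin{lemma}\label{lem:bias}
The quantity $Z:=\big(\sum_lu_l^2\|\mb\eta_l\|^2\big)^{1/2}$ satisfies $\E Z^2\lesssim V$.
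\end{lemma}
\begin{proof}
Consider a possible record of everything revealed up to the end of level $a$, and suppose that it contains $n$ signs. It prescribes $n$ distinct entries of $\mb\Phi$, so its probability is at most $2^{-n}$. Writing this probability as a product of successive conditional probabilities, we get
\[
\sum_{\text{signs}}\log\big(2\,\PP(\text{sign}\mid\text{past})\big)\le-\log\PP(\mb w)-\sum_{b\le a}\log\PP(X_b\mid\text{past}).
\]
Given the past, the mean of a term on the left is the relative entropy of a sign with mean $\eta_{kl}$ from a uniform sign. By Pinsker's inequality this is at least $\eta_{kl}^2/2$. On the right, the past of $X_b$ includes $X_{<b}$. Taking expectations gives
\[
\frac12\,\E\sum_{l\in T_a}\|\mb\eta_l\|^2\le\ent(\mb w)+\sum_{b\le a}\ent(X_b\mid X_{<b}).
\]
Since $u_l^2\le4^{-a}$ on $T_a$, multiplying by $4^{-a}$ and summing yields
\[
\E Z^2\le\frac83\Big(\ent(\mb w)+\sum_b4^{-b}\ent(X_b\mid X_{<b})\Big).
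\]
Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $U_1=\|\sum_l\tilde x_l\mb\xi_l\otimes\mb g_l\|$ and $U_2=\big(\sum_l\tilde x_l^2\|\mb\xi_l\|^2\big)^{1/2}$. Then $\E|U_1^2-U_2^2|\lesssim\sqrt{KV}+V$.
\end{lemma}
\begin{proof}
The kernel has not been revealed, so we first eliminate it. For a character $\chi$ and $\mb\zeta\in\mathbb C^m$, put
\[
b_{i,j}=\zeta_i\sqrt{m/w_i}\;\tilde x_{i,j}\overline{\chi(j)},\qquad
\Gamma_\chi(\mb\zeta)=\Big\|\sum_lb_l\mb\xi_l\Big\|^2-\sum_l|b_l|^2\|\mb\xi_l\|^2 .
\]
Let $\zeta_i(\chi)=\sqrt{w_i/m}\,\hat p_i(\chi)$. By \eqref{eq:fourier}, Parseval's identity, and $\avg_\chi|\hat p_i|^2=1$,
\[
U_1^2-U_2^2=\avg_\chi\Gamma_\chi(\mb\zeta(\chi)),\qquad\avg_\chi\|\mb\zeta(\chi)\|^2\le10 .
\]
Let $\mc Z$ be a $1/4$-net of the unit sphere of $\mathbb C^m$ with at most $9^{2m}$ points. As $\Gamma_\chi$ is a Hermitian form,
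\begin{equation}\label{eq:net}
|U_1^2-U_2^2|\le20\max_\chi\max_{\mb\zeta\in\mc Z}|\Gamma_\chi(\mb\zeta)| .
\end{equation}

Fix $\chi$ and $\mb\zeta\in\mc Z$. Each $b_l$ is known before the signs at $l$ are revealed, and $\sum_l|b_l|^2\le1$ by the choice of $\mb w$. Given the past, $\xi_{kl}$ is centered and lies in an interval of length two. So for predictable real coefficients $\alpha_{kl}$ and any real $\lambda$, the running value of $\exp(\lambda\sum\alpha_{kl}\xi_{kl}-\frac{\lambda^2}2\sum\alpha_{kl}^2)$ is a supermartingale. The maximal inequality gives
\begin{equation}\label{eq:azuma}
\PP\Big(\text{at some time, }\sum\alpha_{kl}\xi_{kl}\ge\sqrt{2vt}\ \text{ and }\sum\alpha_{kl}^2\le v\Big)\le e^{-t}\qquad(v,t>0).
\end{equation}

Let $\mb s\in\mathbb C^K$ be the running value of $\sum_lb_l\mb\xi_l$. For a fixed unit vector $\mb r\in\mathbb C^K$, the process $\operatorname{Re}\ip{\mb r}{\mb s}$ has the above form with $\sum\alpha_{kl}^2\le1$. Apply \eqref{eq:azuma} over a $1/2$-net of at most $5^{2K}$ such vectors. With probability at least $1-e^{-t}$, we then have $\|\mb s\|^2\le C(K+t)$ at all times.

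Revealing $\phi_k(l)$ changes the running value of $\Gamma_\chi(\mb\zeta)$ by
\[
|s_k+b_l\xi_{kl}|^2-|s_k|^2-|b_l|^2\xi_{kl}^2=2\operatorname{Re}(\bar s_kb_l)\,\xi_{kl}.
\]
Here $s_k$ still has the value it had when pixel $l$ was started. The squares of these coefficients therefore sum to at most $4\sum_l|b_l|^2\max\|\mb s\|^2$. A second application of \eqref{eq:azuma}, with both signs, gives
\[
\PP\big(|\Gamma_\chi(\mb\zeta)|>C\sqrt{t(K+t)}\big)\le3e^{-t}.
\]
Take a union bound over the at most $9^{2m}N$ pairs in \eqref{eq:net} and integrate. Since $m+\log N\lesssim V$, the lemma follows.
\end{proof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:mean}]
By \eqref{eq:rounded},
\[
\Big\|\sum_l\tilde x_l\mb\eta_l\otimes\mb g_l\Big\|^2
=\sum_k\big\|\mb G\mb D_{\tilde{\mb x}/\mb u}\,(u_l\eta_{kl})_l\big\|^2\le9Z^2 .
\]
The columns of $\mb G$ are unit vectors, so \eqref{eq:rounded} also gives $|\tilde x_l|\le3u_l$, and hence $\sum_l\tilde x_l^2\|\mb\eta_l\|^2\le9Z^2$. By the triangle inequality, $\|\mb H\tilde{\mb x}\|$ is within $3Z$ of $U_1$, and $\sqrt K\|\tilde{\mb x}\|$ is within $3Z$ of $U_2$. Therefore
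\[
\big|\|\mb H\tilde{\mb x}\|^2-K\|\tilde{\mb x}\|^2\big|\le|U_1^2-U_2^2|+6Z(U_1+U_2)+18Z^2 .
\]
We have $U_2^2\le36K$, so Lemma~\ref{lem:martingale} gives $\E U_1^2\lesssim K+V$. The proposition now follows from \eqref{eq:jensen}, Lemmas~\ref{lem:bias} and~\ref{lem:martingale}, and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{From expectation to probability}
We use the following form of Talagrand's inequality for Rademacher chaos.

\begin{theorem}[{Boucheron, Lugosi, and Massart \cite[Theorem 17]{BLM}}]\label{thm:BLM}
Let $\mc M$ be a finite family of symmetric matrices with zero diagonal and norm at most one, and let $\mb\phi$ be a vector of independent uniform signs. Put $F=\max_{\mb M\in\mc M}\mb\phi^\T\mb M\mb\phi$ and $Y=\max_{\mb M\in\mc M}\|\mb M\mb\phi\|$. Then, for $t>0$,
\[
\PP(F\ge\E F+t)\le\exp\Big(-\frac{ct^2}{\E Y^2+t}\Big).
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorems \ref{thm:LS}(b) and \ref{thm:RIP}(b)]
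Stack the masks into one vector $\mb\phi$. Let $\mc M$ consist of the matrices
\[
\pm\,\mb I_K\otimes\big(\mb D_{\mb x}\mb G^\T\mb G\mb D_{\mb x}-\mb D_{\mb x}^2\big),
\]
where $(p,\mb x)$ runs over the finitely many maximizers chosen above. Then $F=\Delta$. These matrices have zero diagonal. The Frobenius norm of $\mb G\mb D_{\mb x}$ is one, so each of them is a difference of two positive semidefinite contractions and has norm at most one. For the same reason $\|\mb M\mb\phi\|\le\|\mb H\mb x\|+\sqrt K$, so that $Y^2\le4K+2\Delta$.

If $K\ge C\delta^{-2}V$, Proposition~\ref{prop:mean} gives $\E\Delta\le\delta K/2$. Theorem~\ref{thm:BLM} then gives $\PP(\Delta>\delta K)\le e^{-c\delta^2K}$. For $S=L$ we have $V=W$, which proves Theorem~\ref{thm:LS}(b). For $S\ge m+\log R$ we have $V=W_S$, which proves Theorem~\ref{thm:RIP}(b) in that range.

Now let $S<m+\log R$. Then $S/2\le\bar S\le S$, and $L\le RN$ gives $S\log(eL/S)\le2W_S$. If $K\ge C\delta^{-2}S\log(eL/S)$, the matrix $\mb\Phi/\sqrt K$ has the $(S,\delta)$-RIP with probability at least $1-2e^{-c\delta^2K}$ \cite[Theorem 9.2]{FR}. Let $\mb r_n$ denote the rows of $\mb G$. For every kernel with unit columns,
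\[
\|\mb H\mb x\|^2=\sum_n\|\mb\Phi\mb D_{\mb r_n}\mb x\|^2,\qquad\sum_n\|\mb D_{\mb r_n}\mb x\|^2=\|\mb x\|^2 .
\]
Each $\mb D_{\mb r_n}\mb x$ is $S$-sparse when $\mb x$ is. Hence $\mb H/\sqrt K$ inherits the RIP for all kernels at once.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:short}}\label{app:short}

Identify $\mc N$ with $\mathbb Z_N$ and take $t_i=1-i$. The support condition then says that every $\mb p_i$ is supported on $I=\{0,\dots,D-1\}$.

\begin{IEEEproof}[Proof of the upper bound]
Apply Theorem~\ref{thm:RIP}(b) to a smaller system with $4D$ sensors and the same $m$ and $R$, using the order $\min\{S,4mD\}$ and the constant $\delta/3$. This yields $K\lesssim\delta^{-2}W_S^{(D)}$ universal sign masks. Extend them periodically to the full image.

The components of a kernel in $\mc P_D(R)$ also define a kernel of the smaller system. It lies in that system's class $\mc P(R)$, by \eqref{eq:fourier}, because $4D$-th roots of unity are $N$-th roots of unity.

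Group the pixels into blocks of $D$ consecutive values of $j$. The matrix $\mb M=\mb H^\T\mb H/K-\mb I$ couples only blocks that are equal or cyclically adjacent, a relation we write as $b\sim b'$. Its restriction to two adjacent blocks is a principal submatrix of the corresponding matrix of the smaller system, since the columns involved cover fewer than $4D$ consecutive sensors. For an $S$-sparse $\mb x$ with blocks $\mb x_b$, it follows that
\[
|\mb x^\T\mb M\mb x|\le\frac\delta3\sum_{b\sim b'}\|\mb x_b\|\|\mb x_{b'}\|\le\delta\|\mb x\|^2 .
\]
Thus $\mb H/\sqrt K$ has the $(S,\delta)$-RIP.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound]
Lemma~\ref{lem:complete} holds within $\mc P_D(R)$ for $\mb f=\mb 1_B/\sqrt{|B|}$ with $B\subseteq I$ and $1\le|B|\le R$. Indeed, $(R-|\hat f|^2)/(R-1)$ is then an even trigonometric polynomial of degree less than $D$ that is nonnegative on the whole circle. By the Fej\'er--Riesz theorem, it equals $|\hat p_i|^2$ for a real $\mb p_i$ supported on $I$.

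We follow the proof of Theorem~\ref{thm:RIP}(a), using only pixels with $j\in I$. For two pixels in different cosets, use the components $\mb e_{D-1-j}$ and $\mb e_{D-1-j'}$. For two in the same coset, use $B=\{0,|j-j'|\}$. Either way $\ip{\mb g_l}{\mb g_{l'}}\ge1/2$. Hence \eqref{eq:transversal} holds with $\varepsilon=1-2\delta$ and $\kappa\le3$, for sets that are focusable within $\mc P_D(R)$. The three families are modified as follows.
\begin{enumerate}
\item Take $E_i=\{i\}\times I$, $\mb p_i=\mb e_{D-1-j_i}$, and $\mb v=\mb e_{D-1}$. The sum in \eqref{eq:transversal} is $\min\{S,m\}\log(eD)$.
\item Let $n=\lfloor D^{1/3}\rfloor$ and $s=\min\{S,\lfloor\log_2R\rfloor,n\}$. Take $s$ disjoint sets of $n$ positions each in $\{0,\dots,n^2-1\}$. The sumset $B$ then lies in $I$, and the sum is at least $cs\log(eD)$.
\item Take $\mc N_0=\{0\}$ and $d=1$, so that $B=\{0,\dots,\lfloor R/m\rfloor-1\}\subseteq I$. The sum is at least $c\bar S\log(eR/\bar S)$.
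\end{enumerate}
Since $\log R\le\log m+\log D$, we again have $\min\{S,m+\log R\}\lesssim\min\{S,m\}+s$. Adding the three bounds gives $K\gtrsim(1-2\delta)W_S^{(D)}$.
\end{IEEEproof}

\end{document}
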